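# A lower bound for the state error on arbitrary time grids in the dG(0) approximation of parabolic optimal control problems with control and state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the dG(0) (implicit Euler) approximation of a distributed control problem for the heat equation on a smooth convex planar domain, with constant bounds $a\le u\le b$ and $y\le\phi$, where $a<\phi<b$. Gong and Hinze proved that controls and states converge with order almost $1/2$ in the time step, while their computed states converge with order one. We show that the exponent $1/2$ cannot be raised for the states, whatever time grid is used. For each $\varepsilon>0$ we construct a smooth initial value and a target in $\bigcap_{r<\infty}W^{2,1}_r$, satisfying the Slater condition, with the following property. For infinitely many $N$, the $L^2$ error of the optimal state is at least $N^{-1/2-\varepsilon}$ on every time grid with at most $N$ steps. This holds without space discretization, and for linear finite elements on quasi-uniform meshes with $h\le N^{-1/2-\varepsilon}$. On uniform time grids, the data can be chosen so that the same bound holds for states and controls in a prescribed negative Sobolev norm.

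**Keywords** Optimal control · Parabolic equation · Control and state constraints · Implicit Euler method · Lower error bound

## 1 Introduction

This paper concerns the problem

$$\min\ J(y,u)=\frac12\|y-y_d\|_{L^2(\Omega_T)}^2+\frac\alpha2\|u\|_{L^2(\Omega_T)}^2 \tag{1.1}$$

subject to

$$y_t-\Delta y+y=u\ \text{ in }\Omega_T,\qquad \partial_ny=0\ \text{ on }\partial\Omega\times(0,T],\qquad y(0)=y_0, \tag{1.2}$$

$$u\in K_U:=\{u\in L^2(\Omega_T):a\le u\le b\},\qquad y\le\phi\ \text{ in }\bar\Omega_T. \tag{1.3}$$

Here $\Omega\subset\mathbb R^2$ is a bounded convex domain with $C^\infty$ boundary and $\Omega_T=\Omega\times(0,T]$. The constants $T,\alpha>0$ and $a<\phi<b$ are arbitrary.

Gong and Hinze [5] combined variational discretization [6] with linear finite elements and the dG(0) scheme. Their Theorem 4 assumes a Slater condition, $y_0\in W^{2-2/r,r}(\Omega)$ with $4<r<\infty$, and a uniform step $k\ge C^*h^2|\log h|^3$. It states that

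$$\alpha\|u-u_{h,k}\|_{L^2(\Omega_T)}^2+\|y-Y_{h,k}\|_{L^2(\Omega_T)}^2\le C_r|\log h|^2\big(h^{2-4/r}+k^{1-2/r}\big). \tag{1.4}$$

Controls depending only on time had been treated in [4]. The temporal order almost $1/2$ also appears for constraints that are pointwise only in time [8, 11], and in the work of Christof and Vexler [2] on problems without control bounds.

The square root has a classical origin: a perturbation of size $\delta$ in the constraints of a strongly convex problem is in general only known to move the solution by $O(\delta^{1/2})$, see [1]. The closest sharpness results known to us are the examples of Merino, Neitzel and Tröltzsch [12] and of Vierling [16], which belong to the stationary theory. We know of no published lower bound for the temporal error of the states in (1.1)–(1.3).

The state part of (1.4) looks particularly improvable. The state lies in $H^1(0,T;L^2(\Omega))$, the scheme has order one for each fixed control, and both tables in [5] show order about one in $k$ for the states. One might therefore hope to gain from a duality argument, or at least from an adapted time grid. We show that neither is possible in general.

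For every $\varepsilon>0$, Theorem 3 gives fixed data $y_0,y_d$ satisfying the hypotheses of (1.4) for all $r$ such that, for infinitely many $N$ and all $h\le N^{-1/2-\varepsilon}$,

$$\inf_{\text{time grids with at most }N\text{ steps}}\|y-Y_{h,k}\|_{L^2(\Omega_T)}\ \ge\ N^{-1/2-\varepsilon}. \tag{1.5}$$

The grid may be chosen with full knowledge of the exact solution. For uniform grids, Corollary 1 extends the lower bound to negative norms of the state and control errors.

The mechanism is as follows. Near a moving maximum of the state, the implicit Euler scheme lowers the state by a multiple of $\sum k_i^2$, which is at least of order $1/N$ on every grid. A piece of the state constraint that asks for a correction smaller than $1/N$ is therefore invisible to the discrete problem. The control bound $u\le b$ allows such a piece to carry a multiplier of mass at least $N^{-\varepsilon}$. Through the tail of the heat kernel, this multiplier changes the exact control by about $N^{-1/2}$ on a set of measure at least $N^{-\varepsilon}$. The discrete solution misses this change.

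Section 2 fixes notation and recalls the optimality conditions. Section 3 gives estimates for the discrete state equation on arbitrary time grids. The example is constructed in Sect. 4, and the lower bounds are proved in Sect. 5.

## 2 Optimal control problem

We write $\|\cdot\|$ for the norm of $L^2(\Omega_T)$ and $\|\cdot\|_\infty$ for the supremum norm on $\Omega$ or $\Omega_T$. Integrals without a domain are taken over $\bar\Omega_T$. The space $W_r^{2,1}$ is $L^r(0,T;W^{2,r}(\Omega))\cap W^{1,r}(0,T;L^r(\Omega))$. Positive constants $c,C$ may depend on the data. They never depend on the time grid, on $h$, or on the scale $\tau$ introduced below. We assume $0\in\Omega$ and write $B_\rho$ for the disc of radius $\rho$ about $0$.

Let $A=-\Delta+1$ with Neumann conditions, $L=\partial_t+A$ and $L^*=-\partial_t+A$. The semigroup $e^{-tA}$ has a symmetric kernel $G$, and $e^{-tA}1=e^{-t}$. We use the standard bounds (see [7])

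$$0\le G(t,x,x')\le \frac Ct,\qquad \|A^ie^{-tA}w\|_\infty\le \frac{C_i}{t^i}\|w\|_\infty,\qquad \|\nabla e^{-tA}w\|_\infty\le \frac C{\sqrt t}\|w\|_\infty. \tag{2.1}$$

For $x$ in a fixed compact subset of $\Omega$, $x'\in\bar\Omega$ and $t\le1$ we also have

$$\Big|G(t,x,x')-\frac{e^{-t}}{4\pi t}e^{-|x-x'|^2/4t}\Big|\le Ce^{-c/t}, \tag{2.2}$$

because the difference has zero initial value and Neumann data of that size.

Let $Sf$ solve $Lw=f$, $w(0)=0$. The operator $S$ is positive, and it is bounded from $L^r(\Omega_T)$ to $W^{2,1}_r$ for $1<r<\infty$. For a finite measure $\mu$ put

$$S^*\mu(x',t')=\int_{\{t>t'\}}G(t-t',x,x')\,d\mu(x,t),$$

so that $\int f\,S^*\mu=\int Sf\,d\mu$ for bounded $f$.

**Assumption 1** The initial value $y_0\in C^\infty(\bar\Omega)$ is constant near $\partial\Omega$ and satisfies $y_0<\phi$ in $\bar\Omega$. The target $y_d$ is bounded.

The solution of (1.2) is then $y(u)=y_0+S(u-Ay_0)$. The constant control $a$ is a Slater point, since

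$$y(a)\le\phi-\delta_0,\qquad \delta_0:=\phi-\max\{a,\max y_0\}>0.$$

The largest possible state is $y^b(t):=b+e^{-tA}(y_0-b)$. Each of its time derivatives is bounded on $\bar\Omega\times[0,\infty)$.

By convexity, the optimality conditions of [5, Thm. 1] are sufficient. Thus a feasible pair $(y,u)$ is the unique solution of (1.1)–(1.3) if there is a finite measure $\mu\ge0$, concentrated on $\{y=\phi\}$, such that

$$u=\mathcal P_{[a,b]}(-p/\alpha),\qquad p=S^*(y-y_d+\mu). \tag{2.3}$$

Here $\mathcal P_{[a,b]}$ is the pointwise projection onto $[a,b]$. We abbreviate $\beta=b-a$.

## 3 Finite element discretization and estimates for the state equation

Let $0=t_0<t_1<\dots<t_N=T$ be an arbitrary grid, and set

$$I_i=(t_{i-1},t_i],\qquad k_i=t_i-t_{i-1},\qquad k=\max_ik_i,\qquad \kappa=\Big(\sum_ik_i^3\Big)^{1/2},\qquad V_i=\sum_{m\le i}k_m^2 .$$

Let $\bar f^i$ be the mean of $f$ over $I_i$, and let $R_i=(I+k_iA)^{-1}$. The dG(0) state $Y_k(u)$ has on $I_i$ the value

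$$Y^i=R_i(Y^{i-1}+k_i\bar u^i),\qquad Y^0=y_0. \tag{3.1}$$

We write $S_k$ for the solution operator with zero initial value, so that $Y_k(u)=y_0+S_k(u-Ay_0)$. Each $R_i$ is a positive contraction on $L^1(\Omega)$ and on $L^\infty(\Omega)$.

We use the classical probabilistic form of Euler's formula (cf. [3]). Let $\xi_1,\xi_2,\dots$ be independent exponential random variables with mean one, and let $\Gamma_{m,i}$ be the density of $X_{m,i}=k_m\xi_m+\dots+k_i\xi_i$. Then

$$R_m\cdots R_i=\int_0^\infty\Gamma_{m,i}(t)\,e^{-tA}\,dt. \tag{3.2}$$

**Lemma 1** *Let $0<\delta<1$, $f\in L^\infty(\Omega_T)$ and $Z=S_kf$. On every time grid,*

$$\|Sf-Z\|\le C_\delta\kappa^{1-\delta}\|f\|_\infty,\qquad \sum_ik_i\|Z^i-Z^{i-1}\|_{L^2(\Omega)}\le\kappa\|f\|, \tag{3.3}$$

$$\big\|Y_k^i(b)-y^b(t_i)-\tfrac12V_i\,y^b_{tt}(t_i)\big\|_\infty\le CV_i^{3/2}. \tag{3.4}$$

*Proof* Let $w=Sf$ and $e^i=Z^i-w(t_i)$. Then

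$$e^i-e^{i-1}+k_iAe^i=k_iA(\bar w^i-w(t_i)).$$

Testing with $A^{-1}e^i$ and summing gives $\sum k_i\|e^i\|_{L^2(\Omega)}^2\le\sum k_i\|\bar w^i-w(t_i)\|_{L^2(\Omega)}^2$. With $k(t)=k_i$ on $I_i$, it follows that

$$\|w-Z\|\le2\|k(\cdot)w_t\|\le C\|k(\cdot)\|_{L^{2/(1-\delta)}(0,T)}\|w_t\|_{L^{2/\delta}(\Omega_T)}\le C_\delta\kappa^{1-\delta}\|f\|_\infty .$$

Testing the scheme with $Z^i-Z^{i-1}$ gives $\sum k_i^{-1}\|Z^i-Z^{i-1}\|_{L^2(\Omega)}^2\le\|f\|^2$. The second inequality in (3.3) follows by Cauchy–Schwarz.

By (3.2), $Y_k^i(b)=\mathbb E\,y^b(X_{1,i})$. The variable $X_{1,i}$ has mean $t_i$, variance $V_i$ and fourth central moment $3V_i^2+6\sum_{m\le i}k_m^4\le9V_i^2$. Taylor's formula gives (3.4). □

For the space discretization we use the spaces of [5]. Take a quasi-uniform family of triangulations of inscribed polygons $\Omega^h$, with boundary vertices on $\partial\Omega$. Let $V^h$ consist of the continuous piecewise linear functions, extended linearly from the boundary triangles to $\Omega$. Let $A_h$ be the Galerkin approximation of $A$, and let $\mathcal P_h$ and $\mathcal R_h$ be the $L^2$ and Ritz projections. Replacing $A,\bar u^i,y_0$ in (3.1) by $A_h,\mathcal P_h\bar u^i,\mathcal P_hy_0$ defines $Y_{h,k}(u)$ and $S_{h,k}$.

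The projection $\mathcal P_h$ is uniformly bounded on $L^\infty(\Omega)$. We also use

$$\|e^{-tA_h}w_h\|_\infty+t\|A_he^{-tA_h}w_h\|_\infty\le C\|w_h\|_\infty\qquad(w_h\in V^h,\ t>0), \tag{3.5}$$

$$\|w-\mathcal R_hw\|_\infty\le C|\log h|\inf_{w_h\in V^h}\|w-w_h\|_\infty. \tag{3.6}$$

For (3.5) see [14] or [9, Thm. 2.1]. For (3.6) see [13] or [5, Lemma 1].

**Lemma 2** *Let $0<\delta<1$. For every time grid and every $u\in K_U$,*

$$\|Y_{h,k}(u)-Y_k(u)\|_\infty\le C_\delta h^{2-2\delta},\qquad \|\nabla Y_k(u)\|_\infty\le C.$$

*Proof* We begin with the usual resolvent argument for nonsmooth data (cf. [15]). All operator norms are taken on $L^\infty(\Omega)$. By (3.6) and $W^{2,r}$ regularity, $D=A_h^{-1}\mathcal P_h-A^{-1}$ has norm at most $Ch^{2-\delta}$. Moreover,

$$(z+A_h)^{-1}\mathcal P_h-(z+A)^{-1}=\big(I-z(z+A_h)^{-1}\mathcal P_h\big)\,D\,\big(I-z(z+A)^{-1}\big).$$

By (2.1) and (3.5), the outer factors are uniformly bounded in a sector $|\arg z|\le\pi/2+c$. Inverting the Laplace transform, we find that $e^{-tA_h}\mathcal P_h-e^{-tA}$ has norm at most $C\min\{1,h^{2-\delta}/t\}$.

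Next, consider the telescoping identity

$$\sum_{m\le i}k_m\prod_{l=m}^i\frac1{1+k_lz}=\frac1z\Big(1-\prod_{l=1}^i\frac1{1+k_lz}\Big).$$

It is the Laplace transform of $\sum_mk_m\Gamma_{m,i}(t)=\mathbb P(X_{1,i}>t)$, and this probability is at most $\min\{1,T/t\}$. Since $(S_kf)^i=\sum_mk_mR_m\cdots R_i\bar f^m$, formula (3.2) and its analogue for $A_h$ yield

$$\|S_{h,k}f-S_kf\|_\infty\le C\|f\|_\infty\int_0^\infty\min\Big\{1,\frac{h^{2-\delta}}t\Big\}\min\Big\{1,\frac Tt\Big\}dt\le Ch^{2-2\delta}\|f\|_\infty .$$

In the same way, (2.1) gives $\|\nabla S_kf\|_\infty\le C\|f\|_\infty$.

Finally, $Y_{h,k}(u)-\mathcal R_hy_0-S_{h,k}(u-Ay_0)$ solves the homogeneous scheme with initial value $\mathcal P_h(y_0-\mathcal R_hy_0)$. By (3.2), (3.5) and (3.6), both this function and $y_0-\mathcal R_hy_0$ are $O(h^{2-\delta})$. □

## 4 Construction of the example

Fix an odd integer $n\ge37$. Constants may now depend on $n$. We first choose $y_0$ so that the maximum of $y^b$ moves with unit speed and crosses the level $\phi$ to order $n$ at a time $t_*$. We use the shifted time $s=t-t_*$ and put $\gamma(s)=(s,0)\in\mathbb R^2$.

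**Lemma 3** *There are $0<t_*<\min\{1/2,T/4\}$ and $y_0$ as in Assumption 1 such that $g(x,s)=y^b(x,t_*+s)-\phi$ satisfies, for $x\in\bar\Omega$ and $|s|\le t_*$,*

$$g(x,s)\le e^{-s}s^n+|s|^{n+2}-c|x-\gamma(s)|^2, \tag{4.1}$$

$$g(\gamma(s),s)\ge e^{-s}s^n-|s|^{n+2},\qquad g_{ss}(0,0)<0. \tag{4.2}$$

*In addition, the mean of $y^b(t)$ over $\Omega$ is at most $a-1$ for $0\le t\le T$.*

*Proof* Let $\omega$ solve $\omega''+\omega'-\omega=1$ with $\omega(0)=\omega'(0)=0$, and put

$$g^*(x,s)=-\frac{b-\phi}2\big(\omega(x_1-s)+\cosh x_2-1\big)+e^{-s}\sum_{i=0}^n\frac{n!}{(n-i)!\,(2i)!}\,s^{n-i}x_2^{2i}.$$

The sum solves the heat equation, so $Lg^*=b-\phi$ as a differential equation. Also $g^*(\gamma(s),s)=e^{-s}s^n$ and $g^*_{ss}(0,0)=-(b-\phi)/2$. Fix $\rho>0$ so small that $\bar B_{3\rho}\subset\Omega$ and

$$g^*\le e^{-s}s^n-c|x-\gamma(s)|^2\qquad\text{for }|x|\le3\rho,\ |s|\le\rho.$$

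Choose $\zeta\in C_c^\infty(B_{3\rho})$ with $0\le\zeta\le1$ and $\zeta=1$ on $B_{2\rho}$.

Assign degree one to $x_1,x_2$ and degree two to $s$. Let $\mathcal H$ be the finite-dimensional space of functions $e^{-s}H$, where $H$ is a polynomial solution of the heat equation of degree less than $2n+4$. For $\eta\in\mathcal H$, let $g_\eta$ solve $Lg_\eta=b-\phi$ with Neumann conditions and

$$g_\eta(\cdot,-t_*)=\zeta\,(g^*+\eta)(\cdot,-t_*)-\Lambda(1-\zeta).$$

Fix $\Lambda\ge1$ so large that $\phi+g_\eta(\cdot,-t_*)$ has mean at most $b-e^T(\beta+1)$ whenever $|\eta|\le1$ and $t_*\le\rho$. This ensures the last assertion of the lemma.

The function $d_\eta=g_\eta-g^*-\eta$, extended by zero to $s<-t_*$, solves $Ld_\eta=0$ in $B_{2\rho}\times(-\infty,t_*]$. It is bounded by $C(1+|\eta|)$, with $C$ independent of $t_*$. Interior estimates give a bound of the same form for each derivative on $B_\rho\times(-\infty,t_*]$. All derivatives vanish at $s=-t_*$, so each of them is in fact $O(t_*(1+|\eta|))$.

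Let $\mathcal Td_\eta\in\mathcal H$ be $e^{-s}$ times the Taylor polynomial of $e^sd_\eta$ at the origin, of degree less than $2n+4$. The map $\eta\mapsto\mathcal Td_\eta$ is affine and of size $O(t_*(1+|\eta|))$. For small $t_*$, the equation $\eta+\mathcal Td_\eta=0$ therefore has a solution with $|\eta|=O(t_*)$.

Take $g=g_\eta$ and $y_0=\phi+g(\cdot,-t_*)$. On $B_\rho\times[-t_*,t_*]$ we have

$$|g-g^*|=|d_\eta-\mathcal Td_\eta|\le Ct_*(|x|^2+|s|)^{n+2}\le Ct_*\big(|x-\gamma(s)|^2+|s|^{n+2}\big).$$

For small $t_*$ this proves (4.2), and it proves (4.1) on $B_\rho$.

Outside $B_\rho$ we have $g(\cdot,-t_*)\le-c$. Also $\|g_s\|_\infty\le\|b-\phi-Ag(\cdot,-t_*)\|_\infty\le C$, and both constants are independent of small $t_*$. Hence (4.1) holds outside $B_\rho$ too, after decreasing $t_*$ and $c$. Since $n$ is odd, (4.1) shows that $g<0$ for $s\le0$ except at the origin. In particular $y_0<\phi$. □

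We describe a control by its distance $v=b-u$ from the upper bound. The state constraint then reads $Sv\ge g$. The next lemma builds the optimal control on one time scale $\tau$, assuming that the earlier scales have contributed exactly $\tau^ne^{-s}$ to $Sv$.

**Lemma 4** *For every small $\tau>0$ there are a measure $\nu\ge0$ supported in $\{\tau/2<s<2\tau\}$ and a smooth function $f$ with $\partial_nf=0$ such that $\sigma=S^*(\nu+f)$ vanishes for $s\notin[\tau/2,4\tau]$. The function $v=\mathcal P_{[0,\beta]}\sigma$ has the following properties.*

*(i) $\int d\nu+\int v\le C\tau^{10}$ and $\|f\|_\infty+\|f_t\|_\infty+\|Af\|_\infty\le C\tau^5$.*

*(ii) The function $z=\tau^ne^{-s}+Sv$ satisfies $z\ge g$ for $0\le s\le5\tau$, $z=g$ on $\operatorname{supp}\nu$, and $z=\tau^{10}e^{-s}$ for $s\ge4\tau$.*

*(iii) $v=\sigma$ for $3\tau\le s\le4\tau$.*

*(iv) There is a disc $B\subset\Omega$ of radius $\tau$ such that, on $F=B\times\{\tau/2+\tau^2<s<\tau/2+2\tau^2\}$,*

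$$v=\sigma=S^*\nu\ge c\,\tau^{n/2+11}/|\log\tau| .$$

*Proof* Put $\ell=\tau^{10}$ and $g_\tau=g-\tau^ne^{-s}$. By (4.1) and (4.2),

$$\begin{aligned}
&g_\tau<0&&\text{for }0\le s\le\tau-\tau^2,\\
&g_\tau\le C\tau^{n+1}&&\text{for }0\le s\le\tau+4\tau^2,\\
&g_\tau\le C\tau^n-c|x-\gamma(s)|^2&&\text{for }0\le s\le5\tau,\\
&g_\tau(\gamma(s),s)\ge\tau^{n+1}&&\text{for }\tau+\tau^2\le s\le\tau+2\tau^2.
\end{aligned} \tag{4.3}$$

Fix a smooth nondecreasing function $\vartheta$ that vanishes on $(-\infty,0]$, is positive on $(0,\infty)$ and equals $1$ on $[1,\infty)$. Define

$$\varrho=(n\tau|\log\tau|)^{1/2},\qquad \chi(s)=\vartheta\Big(\frac{s-\tau/2}{\tau^2}\Big)\vartheta\Big(\frac{2\tau-s}{\tau^2}\Big),\qquad \vartheta_1(s)=\vartheta\Big(\frac{s-\tau-2\tau^2}{\tau^2}\Big),$$

$$\lambda(x,s)=\ell\,(1-\vartheta_1(s))\Big(1-\vartheta\Big(\frac{|x|-\varrho}\tau\Big)\Big)-\ell\,\vartheta_1(s).$$

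For $s\le\tau+2\tau^2$ we have $\lambda\ge0$, with $\lambda=\ell$ on $\{|x|\le\varrho\}$ and $\lambda=0$ on $\{|x|\ge\varrho+\tau\}$. For $s\ge\tau+3\tau^2$ we have $\lambda=-\ell$.

*Step 1: an auxiliary problem.* Let $\mathcal V$ be the convex set of functions $0\le v\le\beta$ that vanish where $\chi=0$ and for which

$$\mathcal I(v)=\int_{\{\chi>0\}}\Big(\frac{v^2}{2\chi}+\lambda v\Big)$$

is finite. We minimize $\mathcal I$ over $\mathcal V$ subject to $Sv\ge g_\tau$ for $0\le s\le5\tau$.

The function $\hat v=\ell\chi$ is strictly feasible. Indeed, by (4.3), $S\hat v\ge0>g_\tau$ for $s\le\tau-\tau^2$, and $S\hat v-g_\tau\ge\ell\tau/8$ for $\tau-\tau^2\le s\le5\tau$. A minimizer $v^0$ exists by the direct method.

Convex duality [10, Sect. 8.3] gives a measure $\nu\ge0$, supported in $\{Sv^0=g_\tau\}$, such that $v^0$ minimizes $\mathcal I(v)-\int(Sv-g_\tau)\,d\nu$ over $\mathcal V$. With $q=S^*\nu\ge0$, pointwise minimization yields

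$$v^0=\mathcal P_{[0,\beta]}\big(\chi(q-\lambda)\big). \tag{4.4}$$

In particular $v^0\ge\ell$ for $\tau+3\tau^2\le s\le\tau+4\tau^2$. Hence $Sv^0\ge\ell\tau^2/2>g_\tau$ for $\tau+4\tau^2\le s\le5\tau$. On $\operatorname{supp}\nu$ we have $g_\tau\ge0$, so (4.3) gives

$$\operatorname{supp}\nu\subset\mathcal Z:=\{|x|\le2\tau,\ \tau-\tau^2\le s\le\tau+4\tau^2\}.$$

Let $M$ be the mass of $\nu$. Comparing the Lagrangian at $v^0$ and at $\hat v$, we obtain

$$\tfrac14\|v^0\|^2-C\ell^2\tau\le\mathcal I(v^0)\le C\ell^2\tau-M\ell\tau/8.$$

Consequently

$$M\le C\ell,\qquad\|v^0\|\le C\ell\tau^{1/2}. \tag{4.5}$$

*Step 2: a lower bound for $M$.* We have $e^{-\varrho^2/2\tau}=\tau^{n/2}$ and

$$\frac{(\varrho+O(\tau))^2}{2\tau+O(\tau^2)}=\frac{\varrho^2}{2\tau}+o(1).$$

Moreover, $t^{-1}e^{-d^2/4t}$ increases in $t$ for $t<d^2/4$. Let $B$ be the disc of radius $\tau$ about $(\varrho+2\tau,0)$. For $(x,s)\in\mathcal Z$, estimate (2.2) gives

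$$\begin{aligned}
G(s-s',x,x')&\le C\tau^{n/2-1}&&\text{if }|x'|\ge\varrho,\ \tau/2\le s'<s,\\
G(s-s',x,x')&\ge c\,\tau^{n/2-1}&&\text{if }(x',s')\in F.
\end{aligned} \tag{4.6}$$

Let $v^1$ and $v^2$ be the parts of $v^0$ in $\{s\le\tau+2\tau^2\}$ with $|x|\le\varrho$ and $|x|>\varrho$, respectively. By (4.4)–(4.6), $v^2\le C\ell\tau^{n/2-1}$, and so $Sv^2\le C\ell\tau^{n-1}$ on $\mathcal Z$. For $\tau+\tau^2\le s\le\tau+2\tau^2$, feasibility, (4.3) and (2.1) therefore give

$$\tau^{n+1}\le Sv^0(\gamma(s),s)\le C\tau^{n+9}+\beta\tau^{n+2}+C\int_{s'<s-\tau^{n+2}}\frac{\|v^1(s')\|_{L^1(\Omega)}}{s-s'}\,ds'.$$

Integration over these $s$ yields $\tau^{n+3}\le C|\log\tau|\int v^1$.

Where $v^1>0$, formula (4.4) shows $q>\lambda=\ell$. Hence

$$\ell\int v^1\le\int qv^0=\int Sv^0\,d\nu=\int g_\tau\,d\nu\le CM\tau^{n+1}.$$

Combining the last two estimates, we get

$$M\ge c\,\tau^{12}/|\log\tau|. \tag{4.7}$$

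On $F$ we have $\chi=1$ and $\lambda=0$. By (4.5)–(4.7),

$$c\,\tau^{n/2+11}/|\log\tau|\le q<\beta\qquad\text{on }F. \tag{4.8}$$

*Step 3: passing to the next level.* Let $z^0=\tau^ne^{-s}+Sv^0$, so that $Lz^0=0$ for $s>2\tau$. By (4.5), $\|Sv^0\|_{L^2(\Omega)}\le C\ell\tau$ at $s=2\tau$. By (2.1), $e^{-tA}$ maps $L^2(\Omega)$ to $L^\infty(\Omega)$ with norm at most $Ct^{-1/2}$, and hence $\|A^iz^0(s)\|_\infty\le C_i\ell\tau^{1/2-i}$ for $s\ge3\tau$. Put

$$\theta(s)=1-\vartheta(s/\tau-3),\qquad w=-\theta'\,(\ell e^{-s}-z^0). \tag{4.9}$$

Then $w$ is supported in $\{3\tau\le s\le4\tau\}$, and

$$0\le w\le C\ell/\tau<\beta,\qquad Sw=(1-\theta)(\ell e^{-s}-z^0).$$

Set $\sigma=\chi(q-\lambda)+w$, so that $v=v^0+w$. Properties (ii)–(iv) and the first part of (i) follow from Step 1, (4.8) and the last display.

It remains to define $f$. The function

$$\sigma-q=(\chi-1)q-\chi\lambda+w$$

is smooth, takes values in the domain of every power of $A$, and vanishes at $T$. Its first term is nonzero only for $s<\tau/2+\tau^2$. There $L^*q=0$ and $\|A^iq\|_\infty\le C_i\ell\tau^{-1-i}$ by (2.1).

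Each of the three terms is thus $O(\ell/\tau)$, and each application of $\partial_t$ or $A$ multiplies this bound by at most $C\tau^{-2}$. Hence $f=L^*(\sigma-q)$ satisfies (i), and $\sigma=S^*(\nu+f)$. □

We now assemble the scales. Fix a small $\tau_1<t_*/6$ and put $\tau_{j+1}=\tau_j^{n/10}$. Then $\tau_{j+1}^{10}=\tau_j^n$ and $5\tau_{j+1}<\tau_j/2$. Let $\nu_j,f_j,\sigma_j,v_j$ be given by Lemma 4 with $\tau=\tau_j$.

Choose a smooth function $\sigma_0$ of time alone with $\sigma_0=0$ for $s\le5\tau_1$ and $\sigma_0=b$ at $t=T$. For $s>5\tau_1$ we require $\sigma_0=\beta$, except on two intervals of total length $\delta_1$. Put $f_0=L^*(\sigma_0-b)$ and define

$$\sigma=\sum_{j\ge0}\sigma_j,\qquad u=b-\mathcal P_{[0,\beta]}\sigma,\qquad y=y(u),\qquad y_d=y-\alpha\sum_{j\ge0}f_j. \tag{4.10}$$

**Theorem 1** *If $\delta_1$ is small, then $(y,u)$ solves (1.1)–(1.3) for the data $y_0,y_d$, with multiplier $\mu=\alpha\sum_{j\ge1}\nu_j$ and adjoint state $p=\alpha(\sigma-b)$. The data satisfy Assumption 1, and $y_d\in W_r^{2,1}$ for all $r<\infty$.*

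*Proof* By Lemma 4(i) and elliptic regularity, $\mu$ is finite and $y_d\in W^{2,1}_r$ for all $r<\infty$. Both identities in (2.3) hold by construction. It remains to check feasibility and complementarity.

For $s\le0$ we have $y=y^b\le\phi$. For $s\ge4\tau_{j+1}$, Lemma 4(ii) gives the telescoping sum

$$\sum_{i>j}Sv_i=\sum_{i>j}(\tau_i^{10}-\tau_i^n)e^{-s}=\tau_j^ne^{-s}.$$

Hence $y-\phi=g-\tau_j^ne^{-s}-Sv_j\le0$ for $4\tau_{j+1}\le s\le5\tau_j$, with equality on $\operatorname{supp}\nu_j$.

At $s=5\tau_1$ we have $y-\phi\le C\tau_1^n-\tau_1^{10}e^{-5\tau_1}<0$. Afterwards $u=a$, except during a time $\delta_1$. The maximum principle gives

$$y\le\max\{a,\max y(t_*+5\tau_1)\}+\beta\delta_1<\phi\qquad\text{for }s\ge5\tau_1,$$

provided $\delta_1$ is small. □

## 5 Lower bounds for the optimal control problem

The time-discrete problem is

$$\min_{u\in K_U}J_k(u):=J(Y_k(u),u)\quad\text{subject to}\quad Y_k^i(u)\le\phi\ \text{ in }\bar\Omega,\quad i=1,\dots,N. \tag{5.1}$$

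The fully discrete problem is

$$\min_{u\in K_U}J_{h,k}(u):=J(Y_{h,k}(u),u)\quad\text{subject to}\quad Y_{h,k}^i(u)\le\phi\ \text{ at all nodes},\quad i=1,\dots,N. \tag{5.2}$$

On a uniform grid, (5.2) is the problem of [5, (4.1)–(4.2)], up to an additive constant in the functional. We denote the solutions by $(Y_k,u_k)$ and $(Y_{h,k},u_{h,k})$.

Since $Y_k(a)\le\phi-\delta_0$, problem (5.1) has multipliers $\mu^i\ge0$, which are measures supported in $\{Y_k^i=\phi\}$. Evaluating the Lagrangian at the control $a$ gives $\delta_0\sum_i\mu^i(\bar\Omega)\le J_k(a)\le C$. The optimality conditions are

$$u_k=\mathcal P_{[a,b]}(-P_k/\alpha),\qquad P_k^i=R_i\big(P_k^{i+1}+k_i(Y_k^i-\bar y_d^i)+\mu^i\big),\qquad P_k^{N+1}=0. \tag{5.3}$$

In particular $\|P_k^i\|_{L^1(\Omega)}\le C$. For bounded $f$ we have

$$\int P_kf=\int(Y_k-y_d)S_kf+\sum_i\int_{\bar\Omega}(S_kf)^i\,d\mu^i. \tag{5.4}$$

**Lemma 5** *Let Assumption 1 hold and let $0<\delta<1$. For small $h$, uniformly over all time grids, problem (5.2) is feasible and*

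$$\|u_k-u_{h,k}\|+\|Y_k-Y_{h,k}\|\le C_\delta h^{1-\delta}.$$

*Proof* We use the usual shift towards a Slater point. Put $\epsilon_h=h^{2-2\delta}$. By Lemma 2, $|J_k-J_{h,k}|\le C\epsilon_h$ on $K_U$, and $Y_{h,k}(u_k)\le\phi+C\epsilon_h$. The nodal constraints give $Y_{h,k}\le\phi$ on $\Omega^h$, and every point of $\Omega$ is within $Ch^2$ of $\Omega^h$. Lemma 2 therefore also gives $Y_k(u_{h,k})\le\phi+C\epsilon_h$ on $\bar\Omega$.

For a large constant $C_1$, set

$$\tilde u=u_{h,k}+C_1\epsilon_h(a-u_{h,k}),\qquad \hat u=u_k+C_1\epsilon_h(a-u_k).$$

These controls are feasible for (5.1) and (5.2), respectively. Thus

$$J_k(\tilde u)\le J_{h,k}(u_{h,k})+C\epsilon_h\le J_{h,k}(\hat u)+C\epsilon_h\le J_k(u_k)+C\epsilon_h.$$

Strong convexity gives $\|\tilde u-u_k\|^2\le C\epsilon_h$. The estimate for the states follows from the stability of $S_k$ and Lemma 2. □

**Theorem 2** *Take the data of Theorem 1. For all large $j$ and every time grid with $N\le\tau_j^{1-n}$ steps,*

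$$\|y-Y_k\|\ge\tau_j^{\,n/2+18}.$$

*Proof* Write $\tau=\tau_j$ and $\mathcal E=\tau^{n/2+18}$. Suppose that $\|y-Y_k\|<\mathcal E$.

*Step 1: the grid is fine.* Let $\langle\cdot\rangle$ denote the mean over $\Omega$. Since $y\le y^b$, Lemma 3 gives $\langle y\rangle'=\langle u\rangle-\langle y\rangle\ge1$. The squared $L^2(I_i)$ distance of $\langle y\rangle$ from the constants is therefore at least $k_i^3/12$. It follows that

$$\kappa\le C\mathcal E,\qquad k\le\kappa^{2/3}\le\tau^{20},\qquad\kappa^{1-1/n}\le C\mathcal E/\tau. \tag{5.5}$$

The last inequality uses $n/2+18\le n$.

By (3.3) with $\delta=1/n$, we have $\|S(u_k-u)\|=\|y(u_k)-y\|\le C\mathcal E/\tau$. For $\xi\in W_2^{2,1}$ with $\partial_n\xi=0$ and $\xi(T)=0$, integration by parts then gives

$$\Big|\int(u_k-u)\xi\Big|\le C\mathcal E\tau^{-1}\|L^*\xi\|. \tag{5.6}$$

*Step 2: the discrete state constraint is inactive up to $s=6\tau$.* By (4.2) there is a neighbourhood $\mathcal U$ of $(x,t)=(0,t_*)$, independent of $j$, in which $t\ge t_*/2$ and $y^b_{tt}\le-c$.

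Let $t_i\le t_*+6\tau$. If $(x,t_i)\in\mathcal U$, the Cauchy–Schwarz inequality gives

$$c\,\tau^{n-1}\le t_i^2/N\le V_i\le Tk.$$

By positivity of $S_k$, (3.4) and (4.1),

$$Y_k^i(x)-\phi\le Y_k^i(b)(x)-\phi\le C\tau^n-cV_i+CV_i^{3/2}<0.$$

If $(x,t_i)\notin\mathcal U$, then (4.1) gives $y^b(x,t_i)\le\phi-c$, and (3.4) again gives $Y_k^i(x)<\phi$. Hence

$$\mu^i=0\qquad\text{whenever }t_i\le t_*+6\tau. \tag{5.7}$$

*Step 3: $u_k>a$ for $3\tau\le s\le4\tau$.* Let $i^*$ be the last index with $t_{i^*}\le t_*+6\tau$. Consider the indices $i$ for which $I_i$ meets $\{2\tau\le s\le5\tau\}$. By (5.3) and (5.7),

$$\|P_k^i-Q^i\|_\infty\le C\tau,\qquad\text{where }Q^i=R_i\cdots R_{i^*}P_k^{i^*+1}.$$

We have $k_i+\dots+k_{i^*}\ge\tau/2$ and $k\le\tau/6$. Concavity of the logarithm therefore gives

$$\prod_{m=i}^{i^*}(1+k_mz)\ge(1+\tau z/6)^3\qquad(z\ge0).$$

Thus $A^3R_i\cdots R_{i^*}$ has norm at most $C\tau^{-3}$ on $L^2(\Omega)$. The operator $A^{-1}$ maps $L^1$ to $L^2$ and $L^2$ to $L^\infty$, so $\|AQ^i\|_\infty\le C\tau^{-3}$. Consequently

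$$\|\nabla Q^i\|_\infty\le C\tau^{-3},\qquad\|Q^{i+1}-Q^i\|_\infty=k_i\|AQ^i\|_\infty\le Ck_i\tau^{-3}.$$

Suppose that $u_k=a$ at a point with $3\tau\le s\le4\tau$. By (5.3) and these bounds, $b-u_k\ge\beta/2$ within distance $c\tau^3$ of that point. This is a set of measure at least $c\tau^9$.

Take a cutoff $\xi(s)\in[0,1]$ supported in $[2\tau,5\tau]$, equal to one on $[5\tau/2,9\tau/2]$, with $|\xi'|\le C/\tau$. Then (5.6) and Lemma 4(i) give

$$c\,\tau^9\le\int(b-u_k)\xi\le\int v_j+C\mathcal E\tau^{-2}\le C\tau^{10},$$

which is impossible for large $j$.

*Step 4: comparison of the two optimality systems.* Let $F$ be the cylinder of Lemma 4(iv). By scaling a fixed bump function, choose $\varphi_0\in C_c^\infty(F)$ with

$$0\le\varphi_0\le1,\qquad\int\varphi_0\ge c\tau^4,\qquad\|L^*\varphi_0\|\le C.$$

Put $\varphi=\varphi_0\mathbf 1_{\{u_k<b\}}$, $\psi=S\varphi$ and $\Psi=S_k\varphi$. Both $\psi$ and $\Psi$ take values in $[0,\tau^2]$. Let $\Psi^-$ equal $\Psi^{i-1}$ on $I_i$. With the cutoff $\theta$ from (4.9), define

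$$d=\varphi+\theta'\psi,\qquad d_k=\varphi+\theta'\Psi^-.$$

The product rule and its discrete version give exactly

$$Sd=\theta\psi,\qquad S_kd_k=W,\quad\text{where }W^i=\theta(t_i-t_*)\Psi^i .$$

By (3.3), (5.5), $|\theta'|\le C/\tau$ and $\sum k_i^2\le\sqrt T\kappa$,

$$\|d_k-d\|_{L^1(\Omega_T)}+\|W-\theta\psi\|_{L^1(\Omega_T)}\le C\mathcal E\tau^{-2}. \tag{5.8}$$

Where $d_k>0$ we have $u_k<b$ by the choice of $\varphi$. Where $d_k<0$ we have $u_k>a$ by Step 3. Hence (5.3) implies $(\alpha u_k+P_k)d_k\ge0$. Furthermore $W^i=0$ for $t_i\ge t_*+4\tau$. From (5.4) and (5.7) we obtain

$$0\le\alpha\int u_kd_k+\int(Y_k-y_d)W. \tag{5.9}$$

By Lemma 4(iii) and (iv), $\alpha u+p=0$ wherever $d\ne0$. The function $\theta\psi$ vanishes on $\operatorname{supp}\nu_i$ for $i\neq j$ and equals $\psi$ on $\operatorname{supp}\nu_j$. Lemma 4(iv) thus gives

$$\int\theta\psi\,d\mu=\alpha\int\varphi\,S^*\nu_j=\alpha\int\varphi\,(b-u).$$

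With (2.3), this yields

$$0=\alpha\int u\,d+\int(y-y_d)\theta\psi+\alpha\int\varphi\,(b-u). \tag{5.10}$$

Subtract (5.10) from (5.9). Using (5.8), the bound $\|y-Y_k\|<\mathcal E$ and the boundedness of $u_k$, $Y_k$ and $y_d$, we get

$$\int\varphi\,(b-u_k)\le\int(u_k-u)\theta'\psi+C\mathcal E\tau^{-2}.$$

The left side equals $\int\varphi_0(b-u_k)$. Adding $\int\varphi_0(u_k-u)$ to both sides gives

$$\int\varphi_0(b-u)\le\int(u_k-u)(\varphi_0+\theta'\psi)+C\mathcal E\tau^{-2}.$$

Now $\|L^*(\theta'\psi)\|\le C\tau^{-2}\|\psi\|_{W_2^{2,1}}\le C\tau^{-2}\|\varphi\|\le C$. By (5.6), the right side is therefore at most $C\mathcal E\tau^{-2}=C\tau^{n/2+16}$. By Lemma 4(iv), the left side is at least $c\,\tau^{n/2+15}/|\log\tau|$. This is a contradiction for large $j$. □

**Theorem 3** *Let $\Omega\subset\mathbb R^2$ be smooth, bounded and convex, let $T,\alpha>0$ and $a<\phi<b$, and let $\varepsilon>0$. There are data $y_0$ and $y_d\in\bigcap_{r<\infty}W_r^{2,1}$ satisfying Assumption 1, and a set $\mathcal N\subset\mathbb N$ containing infinitely many powers of two, with the following property. For all large $N\in\mathcal N$, every time grid with at most $N$ steps, and every mesh of the quasi-uniform family with $h\le N^{-1/2-\varepsilon}$,*

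$$\|y-Y_k\|\ge N^{-1/2-\varepsilon}\qquad\text{and}\qquad\|y-Y_{h,k}\|\ge N^{-1/2-\varepsilon}.$$

*Proof* Choose an odd $n\ge37$ with $19/(n-2)\le\varepsilon/2$, and take the data of Theorem 1. Let $\mathcal N$ consist of the integers in the intervals $[\tau_j^{2-n},\tau_j^{1-n}]$. Each interval contains a power of two. For $N$ in the $j$th interval, with $j$ large, Theorem 2 gives

$$\|y-Y_k\|\ge\tau_j^{n/2+18}\ge N^{-1/2-19/(n-2)}\ge N^{-1/2-\varepsilon/2}.$$

Lemma 5 with a small $\delta$ gives $\|Y_k-Y_{h,k}\|\le CN^{-1/2-3\varepsilon/4}$, and the second inequality follows. □

**Corollary 1** *Let $\varepsilon>0$ and let $l\ge1$ be an integer. The data and the set $\mathcal N$ in Theorem 3 can be chosen so that, for all large $N\in\mathcal N$, the uniform step $k=T/N$ and $h\le N^{-1/2-\varepsilon}$,*

$$\|y-Y_{h,k}\|_{H^l(\Omega_T)^*}\ge N^{-1/2-\varepsilon},\qquad\|u-u_{h,k}\|_{H^l(\Omega_T)^*}\ge N^{-1/2-\varepsilon}.$$

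*Proof* We may assume $\varepsilon<1/4$. Apply Theorem 3 with $\varepsilon'=\varepsilon/(20l+2)$, and put $e=S(u-u_k)$. By (3.3), $\|e-(y-Y_k)\|\le CN^{-3/4}$. Hence $\|e\|\ge\frac12N^{-1/2-\varepsilon'}$.

Estimate (1.4) and Lemma 5, applied on an auxiliary mesh of size comparable to $k$, give $\|u-u_k\|\le CN^{-1/2+\varepsilon'}$. Therefore $\|e\|_{H^1(\Omega_T)}\le CN^{2\varepsilon'}\|e\|$.

Let $\rho=N^{-5\varepsilon'}$. Set $e$ to zero within distance $2\rho$ of $\partial\Omega_T$ and mollify at scale $\rho$. This gives $\xi\in C_c^\infty(\Omega\times(0,T))$ with

$$\|e-\xi\|\le C\rho^{1/2}\|e\|_{H^1(\Omega_T)}\le\tfrac12\|e\|,\qquad\|\xi\|_{H^{2l}(\Omega_T)}\le C\rho^{-2l}\|e\|.$$

On such functions $S^*$ commutes with $\partial_t$ and $A$, so $\|S^*\xi\|_{H^l(\Omega_T)}\le C\|\xi\|_{H^{2l}(\Omega_T)}$. Moreover,

$$\int(u-u_k)S^*\xi=\int e\,\xi\ge\tfrac12\|e\|^2.$$

Both $e$ and $u-u_k$ thus have norm at least $c\rho^{2l}\|e\|\ge cN^{-1/2-\varepsilon/2}$ in $H^l(\Omega_T)^*$. By Lemma 5, they differ from $y-Y_{h,k}$ and $u-u_{h,k}$, respectively, by $O(N^{-1/2-3\varepsilon/4})$ in $L^2(\Omega_T)$. □

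**Remark 1** The loss is not an approximation effect. On uniform grids, the proof of Lemma 1 gives $\|y-Y_k(u)\|\le Ck$ for the exact optimal control $u$ of the example. The cause is the multiplier. By (4.7), $\mu$ has mass at least $N^{-\varepsilon}$ in a time interval on which, by the argument for (5.7), the time-discrete multiplier of the uniform grid vanishes.

**Remark 2** The data depend on $\varepsilon$, and the lower bounds hold along the infinite set $\mathcal N$ rather than for all $N$. The target has the regularity of the state, and we do not claim that it is smooth. The construction relies on the control bound $b$ being attained close to the active set of the state constraint. It makes no statement about problems without control bounds, problems satisfying additional nondegeneracy conditions, or other time-stepping schemes.

Together with (1.4), Theorem 3 shows that the worst-case temporal exponent for the optimal states in the setting of [5] is exactly $1/2$. No estimate $\|y-Y_{h,k}\|\le C(N^{-\theta_1}+h^{\theta_2})$ with $\theta_1>1/2$ and $\theta_2>0$ can hold for all data covered by (1.4), even if the constant and the time grid are allowed to depend on the data. The first order in $k$ seen for the states in the experiments of [5] can therefore be proved only under further assumptions.
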